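# Capacity-Dependent Bid Prices Are Asymptotically Optimal on Large Airline Networks with Arbitrary Leg Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the network revenue management problem with nonstop and one-stop itineraries. A standard approach gives each flight leg a bid price that depends only on time and on the remaining capacity of that leg. The known asymptotic justification of bid prices requires the capacities to grow. We show that such bid prices are asymptotically optimal for arbitrary capacities, even one seat per leg, as long as the demand shared by any two legs is small relative to the size of a leg. When the capacity and expected demand of each leg are bounded, our rate is the best possible up to a logarithmic factor. We also give a polynomial-time approximation scheme for networks whose connecting demand is evenly spread, and we show that approximation is NP-hard just outside this class. In contrast, bid prices obtained by Lagrangian relaxation can lose a constant fraction of the revenue.

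---

Airline networks are usually controlled one flight leg at a time. On a single leg, the optimal policy compares each fare with the marginal value of a seat, and Kunnumkal and Topaloglu (2007) motivate their study of this problem by its role in decomposing networks. Topaloglu (2006) carries out such a decomposition by Lagrangian relaxation. Each leg receives a bid price that depends on its remaining capacity, and a request is accepted when its fare covers the bid prices of its legs. Yet the true value of a seat depends on the remaining capacities of all legs, and Talluri and van Ryzin (1998) show that bid prices are not optimal in general. They also show that bid prices become optimal as capacities and demands grow. In that limit, however, constant bid prices already suffice, so it does not explain what a decomposition achieves when randomness matters.

In this paper, we show that decomposition is justified by the breadth of the network. Suppose that there are $m$ legs and the fares lie in $[0,1]$. Let $C$ bound the capacity and the expected demand of each leg, and let $\rho$, defined in (1), bound the expected demand shared by two legs. We prove that the optimal expected revenue $V^*$ and the best expected revenue $V^B$ from capacity-dependent bid prices satisfy

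$$V^*-V^B\le 43\,m\,\min\{\Delta,\sqrt\Delta\},\qquad \Delta=C\sqrt{\rho\log(2+C/\rho)}.$$

Consider a hub with $N$ spokes whose connecting demand is spread evenly up to a constant factor, so that $\rho=O(C/N)$. As a fraction of $mC$, the loss is $O(\sqrt{\log N/N})$ for bounded $C$, and it is $O((\log N/N)^{1/3})$ uniformly in $C$. More generally, when $\rho\log(2+C/\rho)$ tends to zero, the loss per leg is of smaller order than the classical $\sqrt C$.

Our contributions are the following. 1) We prove the bound above for every network whose itineraries have at most two legs, without symmetry, stationarity or nondegeneracy assumptions. 2) For networks with $\rho=O(C/m)$, which include the hubs just described, we compute a policy with loss at most $\epsilon mC$ in polynomial time for every fixed $\epsilon>0$. To our knowledge, this is the first approximation scheme for such hubs that allows both many legs and small capacities. 3) We show that the order $\sqrt\rho$ cannot be improved, and that approximation is NP-hard once $\rho$ may be as large as $m^{\alpha-1}$ for any $\alpha>0$. 4) We show that the Lagrangian relaxation is not asymptotically exact on large hubs, and we identify a decomposition that yields near-optimal bid prices there.

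Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the bid prices and Section 5 proves their guarantee. Section 6 develops the approximation scheme. Section 7 contains the negative results.

## 2 Review of Other Related Literature

Re-solving methods have bounded loss when a fixed network is scaled up; see Bumpensanti and Wang (2020) and Vera and Banerjee (2021). Their constants depend on the network, and their regime differs from ours, where a connection may expect less than one request. For small capacities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) guarantee a constant fraction of the optimal revenue. With one seat per leg, our model is online matching with edge arrivals. Ma, MacRury and Nuti (2024) study this problem with vanishing edge probabilities and use the approximate independence of vertices to obtain $0.382$ of a fluid bound. Papadimitriou, Pollner, Saberi and Wajc (2021) show that the optimal online policy of a related matching problem is hard to approximate.

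Kunnumkal and Talluri (2016) prove that the bound of Topaloglu (2006) equals the one from the best separable piecewise-linear value function approximation. Balseiro, Brown and Chen (2021) show that a Lagrangian relaxation is asymptotically optimal with many spokes when resources are relocated rather than consumed. Section 7 shows that this conclusion does not carry over to airline networks.

Our result is also related to mean field control. Cecchin (2021) obtains a square-root rate for exchangeable agents with finitely many states. Jackson and Lacker (2023) compare distributed and centralized control of heterogeneous diffusions with separate dynamics, under convexity or smallness assumptions. Djete (2025) proves convergence with controlled interactions when the networks converge in cut norm. Here, a sale moves two legs at once, the limiting problem is not convex, and the networks need not converge.

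We borrow several ideas. Steering one system to follow another goes back to Blackwell (1956), and Munoz (2026) uses a shadow flow in mean field control. Potentials that average over simulated noise appear in Rakhlin, Shamir and Sridharan (2012). Eldan (2018) relates mean field behavior to the Gaussian width of a set of gradients. Lemma 2 uses the change of variables for monotone shifts described by Üstünel and Zakai (2000), and Lemma 4 uses the alternating path argument familiar from greedy matching. Our smoothed acceptance rule is similar to that of Topaloglu (2007). Algorithm 2 adapts the exhaustive sampling of Arora, Karger and Karpinski (1999).

## 3 Problem Formulation

The network has a set $\mathcal L$ of $m$ legs, and leg $i$ has $c_i$ seats. Itinerary $j$ pays $f_j\in[0,1]$ and uses one seat on each leg of a set $A_j$. It is *nonstop* if $|A_j|=1$ and *connecting* if $|A_j|=2$, and there are no other itineraries. In each period $t=1,\dots,\tau$, at most one request arrives. It is for itinerary $j$ with probability $p_{jt}$, independently of the other periods, and it must be accepted or rejected immediately. We let $V^*$ be the largest expected revenue of any policy. It is attained by a deterministic Markov policy.

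Let $P_{it}=\sum_{j:i\in A_j}p_{jt}$. For $i\ne k$, let $P_{ikt}=\sum_{j:A_j=\{i,k\}}p_{jt}$, and set $P_{iit}=0$. We note that $\sum_kP_{ikt}\le P_{it}$ and $\sum_iP_{it}\le2$. We fix a positive integer $C$ with $c_i\le C$ and $\sum_tP_{it}\le C$ for all $i$, and define

$$\rho_t=\max_{i,k}P_{ikt},\qquad \rho=\sum_{t=1}^\tau\rho_t,\qquad \ell=\log(2+C/\rho).\tag{1}$$

We assume that $\rho>0$, since otherwise the legs do not interact.

A *bid price policy* is given by nonnegative, nonincreasing functions $b_{it}(\cdot)$ that are fixed in advance. When the remaining capacities are $y=(y_i)$, it accepts a request for $j$ in period $t$ if the seats are available and

$$f_j\ge\sum_{i\in A_j}b_{it}(y_i).\tag{2}$$

We let $V^B$ be the largest expected revenue of such a policy.

## 4 Constructing the Bid Prices

In this section, we build bid prices from one sample path of the optimal policy. They are chosen so that the distribution of the remaining capacities under (2) follows this path in the directions that matter for revenue.

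We fix $\eta\in(0,1)$ and an integer $w\in\{1,\dots,C\}$. Vectors in $\mathbb R^d$, with $d=2Cm$, have one block for each leg, and the coordinates of a block are $x=1,\dots,2C$. We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A state $y\in\{0,\dots,2C\}^{\mathcal L}$ is represented by the vector $s(y)$ with entries $s(y)_i(x)=\mathbf 1(y_i\ge x)$. With the convention $b_i(0)=1$, the set of bid price tables is the compact convex set

$$\mathcal B=\{b\in\mathbb R^d:\ 0\le b_i(x-1)-b_i(x)\le1/w,\ \ b_i(x)\ge0\ \text{ for all } i,x\}.$$

To avoid ties, we let $U_1,\dots,U_\tau$ be independent and uniform on $(0,\eta)$, and we call $F_{jt}=f_j-|A_j|U_t$ the *reduced fare*. Counting reduced fares lowers the revenue of any policy by at most $\eta mC$. The *smoothed policy* with tables $b_1,\dots,b_\tau\in\mathcal B$ accepts a request when $F_{jt}\ge\sum_{i\in A_j}b_{it}(y_i)$. It never sells a missing seat, because $F_{jt}<1$. Given $U_1,\dots,U_\tau$, it is the bid price policy with prices $b_{it}(\cdot)+U_t$. Hence its expected reduced revenue is at most $V^B$.

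Let $\psi_j(\alpha)=\mathbb E[F_{jt}-\alpha]^+$. This function is convex, and $\theta_j(\alpha)=-\psi_j'(\alpha)=\mathbb P\{F_{jt}\ge\alpha\}$ is Lipschitz with modulus $1/\eta$. We define

$$H_t(y,b)=\sum_jp_{jt}\,\psi_j\Big(\sum_{i\in A_j}b_i(y_i)\Big).$$

Suppose that a feasible decision rule in state $y$ earns the expected reduced revenue $R$ in period $t$ and leads to the state $Y^+$. For every $b\in\mathcal B$, we have

$$R+\langle b,\ \mathbb Es(Y^+)-s(y)\rangle\le H_t(y,b).\tag{3}$$

The smoothed rule with table $b$ attains equality, and it satisfies $\mathbb Es(Y^+)-s(y)=\nabla_bH_t(y,b)$.

A convex combination $q$ of the vectors $s(y)$ lists the tail probabilities of one distribution for each leg. We let $\bar H_t(q,b)=\mathbb EH_t(Y,b)$, where the $Y_i$ are independent with these distributions. To compute its gradient in $q$, we define

$$u_j(b_i,\alpha)(x)=\psi_j(b_i(x)+\alpha)-\psi_j(b_i(x-1)+\alpha),$$

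$$h^0_{it}(b)=\sum_{j:A_j=\{i\}}p_{jt}u_j(b_i,0),\qquad h^k_{it}(b,\alpha)=\sum_{j:A_j=\{i,k\}}p_{jt}u_j(b_i,\alpha)\quad(i\ne k),$$

with $h^k_{kt}=0$. We collect these blocks into vectors $h_t^0$ and $h_t^k$, and set $h_t(b,\beta)=h_t^0(b)+\sum_{k\in\mathcal L}h_t^k(b,\beta_k)$ for $\beta\in[0,1]^{\mathcal L}$. Since $\mathbb E\phi(Y_i)=\phi(0)+\sum_xq_i(x)[\phi(x)-\phi(x-1)]$ for any function $\phi$, we obtain

$$\nabla_q\bar H_t(q,b)=\mathbb Eh_t(b,\beta),\qquad\text{where }\beta_k=b_k(Y_k).\tag{4}$$

The map $b\mapsto b+h_t(b,\beta)$ is the single-leg recursion for marginal values, applied to each leg after deducting $\beta_k$ from the fares of its connections with leg $k$. The next lemma records its properties.

**Lemma 1** *Let $b\in\mathcal B$, $\alpha,\alpha'\in[0,1]$ and $\beta\in[0,1]^{\mathcal L}$.*

*(a) We have $b+h_t(b,\beta)\in\mathcal B$ and $h_t(b,\beta)\ge0$.*

*(b) We have $\|u_j(b_i,\alpha)\|^2\le1/w$ and $\|u_j(b_i,\alpha)-u_j(b_i,\alpha')\|^2\le|\alpha-\alpha'|/w$.*

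*(c) The Jacobian $G$ of $u_j(\cdot,\alpha)$ at $b_i$ satisfies $\|I+G\|\le1$, so that $\langle Gv,v\rangle\le0$ for all $v$. Consequently, on $\mathcal B$, the map $u_j(\cdot,\alpha)$ is Lipschitz with modulus 2, and $b_i\mapsto b_i+h^0_{it}(b)$ is Lipschitz with modulus 1.*

**Proof** Fix a realization $\phi=F_{jt}-\alpha<1$. The number $b_i(x)+[\phi-b_i(x)]^+-[\phi-b_i(x-1)]^+$ is the median of $b_i(x)$, $\phi$ and $b_i(x-1)$. These medians are obtained by inserting $\phi$ into the list $1=b_i(0)\ge\dots\ge b_i(2C)$ and deleting the smallest entry. The new list satisfies the constraints of $\mathcal B$. Block $i$ of $b+h_t(b,\beta)$ is an average of $b_i$ and such lists, which gives (a).

The same description gives $0\le u_j(b_i,\alpha)(x)\le b_i(x-1)-b_i(x)$. Thus the entries of $u_j$ lie in $[0,1/w]$ and sum to at most 1. Their derivatives in $\alpha$ are $\theta_j(b_i(x-1)+\alpha)-\theta_j(b_i(x)+\alpha)$, which are nonpositive and sum to at least $-1$. Part (b) follows from $\|v\|^2\le\|v\|_1\|v\|_\infty$.

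Finally, $a_x=\theta_j(b_i(x)+\alpha)\in[0,1]$ is nondecreasing in $x$. Row $x$ of $I+G$ has $1-a_x$ on the diagonal and, for $x\ge2$, the entry $a_{x-1}$ in column $x-1$. Its other entries are zero. This matrix is nonnegative with all row and column sums at most 1, so its operator norm is at most 1. □

We now define the potentials that guide the construction. Let $\xi_1,\dots,\xi_\tau$ be independent random vectors. To generate $\xi_t$, we draw a fresh copy of the request in period $t$, fill the blocks of its legs with independent $N(0,16/w)$ entries, and put zeros elsewhere. Let $b^\circ_i(x)=[1-x/w]^+$. Starting from $\Phi_{\tau+1}(z)=\langle b^\circ,z\rangle$, we set

$$\Psi_t(z)=\mathbb E\Phi_{t+1}(z+\xi_t),\qquad \Phi_t(z)=\max_{b\in\mathcal B,\ \beta\in[0,1]^{\mathcal L}}\big\{\langle b+h_t(b,\beta),z\rangle-\Psi_t^*(b)\big\},\tag{5}$$

where $\Psi_t^*(b)=\sup_z\{\langle b,z\rangle-\Psi_t(z)\}$. By backward induction and Lemma 1(a), $\Phi_t$ and $\Psi_t$ are finite convex functions whose subgradients lie in $\mathcal B$. In particular, $\Psi_t^*$ is infinite outside $\mathcal B$. It is lower semicontinuous, so the maximum in (5) is attained.

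Let $X_t$ be the state under the optimal policy. We blur it by setting $\tilde s(x)=\mathbb Es(x+O)$, where the entries of $O$ are independent and uniform on $\{0,\dots,w-1\}$. We write $\bar s_t=\mathbb E\{\tilde s(X_{t+1})\mid X_t\}$.

**Algorithm 1**

**Step 1.** Sample a path $X_1,\dots,X_{\tau+1}$. Let $\nu_1$ be the point mass at $c=(c_i)$ and set $t=1$.

**Step 2.** Writing $\mathbb E_t$ for the expectation over $Y\sim\nu_t$, let $q_t=\mathbb E_ts(Y)$. Choose $b_t\in\mathcal B$ to maximize $\langle b,\bar s_t-q_t\rangle-\mathbb E_tH_t(Y,b)-\Psi_t^*(b)$, breaking ties by a fixed rule.

**Step 3.** Apply the smoothed rule with table $b_t$ to $Y\sim\nu_t$ and a fresh request. Let $R_t$ be the expected reduced revenue and $\nu_{t+1}$ the distribution of the next state.

**Step 4.** If $t<\tau$, then increase $t$ by 1 and return to Step 2.

For every sampled path, $\sum_tR_t$ is the expected reduced revenue of a smoothed policy with fixed tables. Therefore, $\sum_tR_t\le V^B$. In Section 6, we also use a *decoupled version* of the algorithm, which replaces $\nu_{t+1}$ by the product of its marginals at the end of Step 3. Since Algorithm 1 needs the optimal policy, it serves only to prove that good bid prices exist.

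## 5 Performance Guarantee

Section 5.1 bounds the two sources of error in Algorithm 1, and Section 5.2 combines these bounds.

### 5.1 Preliminaries

The next lemma shows that evaluating $h^k_t$ at the gradient of a convex function cannot align it with Gaussian noise.

**Lemma 2** *Let $\Phi$ be a finite convex function with subgradients in $\mathcal B$. Let $Z$ have independent centered Gaussian entries, with variance $\sigma_i^2>0$ in block $i$, and put $\bar\sigma_k^2=\sum_i\sigma_i^2P_{ikt}^2/w$. For all $\alpha\in[0,1]$ and $\lambda\ge0$, we have*

$$\mathbb E\exp\big(\lambda\langle h_t^k(\nabla\Phi(Z),\alpha),Z\rangle\big)\le\exp(\lambda^2\bar\sigma_k^2/2).$$

**Proof** Assume first that $\Phi$ is smooth. Let $\Sigma$ be the covariance of $Z$, and define $g(z)=h_t^k(\nabla\Phi(z),\alpha)$ and $\Theta(z)=z-\lambda\Sigma g(z)$. The Jacobian of $\Theta$ is $I+\lambda DM$. Here, $M=\nabla^2\Phi(z)$ is positive semidefinite, and $D$ is block diagonal, its block $i$ being $-\sigma_i^2$ times the Jacobian of $h^k_{it}$. Lemma 1(c) gives $\langle Dv,v\rangle\ge0$. Hence every eigenvalue of $I+\lambda M^{1/2}DM^{1/2}$ has real part at least 1, and

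$$\det(I+\lambda DM)=\det(I+\lambda M^{1/2}DM^{1/2})\ge1.$$

Since $g$ is bounded, $\Theta$ is proper. By Hadamard's theorem, a proper continuously differentiable map of $\mathbb R^d$ with nonsingular Jacobian is a bijection. Letting $\varphi$ be the density of $Z$, we obtain

$$1=\int\varphi(\Theta(z))\det\nabla\Theta(z)\,dz\ge\int\varphi(\Theta(z))\,dz=\mathbb E\exp\Big(\lambda\langle g(Z),Z\rangle-\frac{\lambda^2}2\langle g(Z),\Sigma g(Z)\rangle\Big).$$

Lemma 1(b) gives $\langle g,\Sigma g\rangle\le\bar\sigma_k^2$, which proves the smooth case. In general, we convolve $\Phi$ with smooth kernels of shrinking support. The resulting gradients lie in $\mathcal B$ and converge to $\nabla\Phi$ almost everywhere, so Fatou's lemma applies. □

The quantity $\Phi_1(0)$ bounds what the optimal policy gains by observing the whole network. The next lemma shows that it is small.

**Lemma 3** *We have $\Phi_1(0)\le mC\,(8\sqrt{\rho\ell}+30\rho)/w$.*

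**Proof** The first part treats one period, and the second part sums over the periods.

**Part 1.** Let $Z$ be as in Lemma 2, and define $\Phi^0_t(z)=\max_{b\in\mathcal B}\{\langle b+h_t^0(b),z\rangle-\Psi_t^*(b)\}$. The Sudakov–Fernique inequality (Adler and Taylor 2007, Theorem 2.2.3) states that if two bounded Gaussian processes have the same means and the increments of the first have no larger variances, then its expected supremum is no larger. We apply it to

$$\langle b+h_t^0(b),Z\rangle-\Psi_t^*(b)\qquad\text{and}\qquad\langle b,Z\rangle-\Psi_t^*(b),$$

indexed by the tables with $\Psi_t^*(b)<\infty$. The condition on the increments holds by Lemma 1(c), so $\mathbb E\Phi_t^0(Z)\le\mathbb E\Psi_t(Z)$.

Let $z$ be a point where $\Phi_t$ is differentiable, and let $(b,\beta)$ attain the maximum in (5). Then $\nabla\Phi_t(z)=b+h_t(b,\beta)$ and

$$\Phi_t(z)\le\Phi_t^0(z)+\sum_k\langle h_t^k(b,\beta_k),z\rangle.$$

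Let $n=\lceil(C/\rho)^2\rceil$, so that $\log n\le2\ell$. Choose $\alpha_k\in\{1/n,2/n,\dots,1\}$ within $1/n$ of $\beta_k$. Block $i$ of $\nabla\Phi_t(z)-b$ has norm at most $P_{it}/\sqrt w$. Parts (b) and (c) of Lemma 1 therefore give

$$\|h^k_{it}(b,\beta_k)-h^k_{it}(\nabla\Phi_t(z),\alpha_k)\|\le P_{ikt}\,(2P_{it}+\rho/C)/\sqrt w.$$

By Lemma 2, the expected maximum of $\langle h_t^k(\nabla\Phi_t(Z),\alpha),Z\rangle$ over the $n$ grid points is at most $\inf_{\lambda>0}\{\lambda^{-1}\log n+\lambda\bar\sigma_k^2/2\}\le2\bar\sigma_k\sqrt\ell$. Since $\mathbb E\|Z_i\|\le\sigma_i\sqrt{2C}$, we conclude that

$$\mathbb E\{\Phi_t(Z)-\Psi_t(Z)\}\le2\sqrt\ell\sum_k\bar\sigma_k+\sum_{i,k}P_{ikt}\,(2P_{it}+\rho/C)\,\sigma_i\sqrt{2C/w}.\tag{6}$$

By continuity, (6) also holds when some $\sigma_i$ are zero.

**Part 2.** Let $Z^t=\xi_1+\dots+\xi_{t-1}$. We have $\mathbb E\Psi_t(Z^t)=\mathbb E\Phi_{t+1}(Z^{t+1})$ and $\mathbb E\Phi_{\tau+1}(Z^{\tau+1})=0$. Therefore,

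$$\Phi_1(0)=\sum_t\mathbb E\{\Phi_t(Z^t)-\Psi_t(Z^t)\}.$$

Given the requests used to generate it, $Z^t$ is Gaussian of the form in Part 1, and its variances satisfy $\mathbb E\sigma_i^2\le16C/w$. We apply (6) conditionally. By the Cauchy–Schwarz inequality, we have $\mathbb E\sum_k\bar\sigma_k\le(4/w)\,(mC\rho_t\sum_iP_{it})^{1/2}$ in period $t$. By the same inequality, these bounds sum over $t$ to at most $4mC\sqrt\rho/w$. For the second term of (6), we have $\mathbb E\sigma_i\sqrt{2C/w}\le6C/w$ and

$$\sum_t\sum_{i,k}P_{ikt}\,(2P_{it}+\rho/C)\le\sum_t\Big(4m\rho_t+\frac\rho C\sum_iP_{it}\Big)\le5m\rho.$$

Adding the two contributions completes the proof. □

The next lemma shows that, under bid prices, the legs of a typical connection are nearly independent.

**Lemma 4** *Let $Y_t$ be the state in period $t$ under a smoothed policy. There are numbers $\Gamma_{ikt}\ge0$ with $\sum_{i,k}\Gamma_{ikt}\le8mC$ such that $|\mathrm{Cov}(\phi(Y_{it}),\chi(Y_{kt}))|\le\Gamma_{ikt}$ for all functions $\phi,\chi$ with values in $[0,1]$. Furthermore, for every $b\in\mathcal B$, we have*

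$$|\bar H_t(\mathbb Es(Y_t),b)-\mathbb EH_t(Y_t,b)|\le4mC\rho_t/w.$$

**Proof** Consider two states that differ by one seat on leg $i$ and face the same request and reduced fare. If the decisions differ, then the request uses leg $i$ and only the larger state accepts it. The discrepancy then disappears or moves to the other leg of the request. By the triangle inequality, common inputs never increase the $\ell_1$ distance between two states.

Let $\omega_r$ consist of $U_r$ and the request in period $r$, and let $n_r\in\{0,1,2\}$ be the number of legs in this request. For $r<t$, let $Y_t^r$ be the state obtained when $\omega_r$ is replaced by an independent copy, and define

$$\zeta_{ri}=\mathbb E\big\{|Y_{it}-Y^r_{it}|\ \big|\ \omega_1,\dots,\omega_r\big\},\qquad\Gamma_{ikt}=\sum_{r<t}\mathbb E\{\zeta_{ri}\zeta_{rk}\}.$$

The first paragraph gives $\sum_i\zeta_{ri}\le n_r+\mathbb En_r\le4$. Hence $\sum_{i,k}\Gamma_{ikt}\le8\sum_r\mathbb En_r\le8mC$.

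The $r$th increment of the Doob martingale of $\phi(Y_{it})$ is $\mathbb E\{\phi(Y_{it})-\phi(Y^r_{it})\mid\omega_1,\dots,\omega_r\}$, which is at most $\zeta_{ri}$ in absolute value. The covariance bound follows from the orthogonality of martingale increments.

For the last claim, nonstop itineraries contribute nothing. For $A_j=\{i,k\}$ and a fixed reduced fare $F$, we write

$$[F-b_i(y_i)-b_k(y_k)]^+=\int_0^1\mathbf 1(b_i(y_i)\le v)\,\mathbf 1(b_k(y_k)<F-v)\,dv.$$

Making the legs independent changes the expectation by the integral of the covariance of the two indicators. The $r$th martingale increment of the second indicator is at most $\zeta_{rk}$ in absolute value. The absolute increment of the first integrates over $v$ to at most $\zeta_{ri}/w$, because $b_i$ is Lipschitz with modulus $1/w$. Thus itinerary $j$ contributes at most $p_{jt}\Gamma_{ikt}/w$. We finish by summing over unordered pairs of legs. □

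### 5.2 Performance of Algorithm 1

Let $e_t=\bar H_t(q_t,b_t)-\mathbb E_tH_t(Y,b_t)$. In the next lemma, the expectations are over the path sampled in Step 1.

**Lemma 5** *Both versions of Algorithm 1 satisfy*

$$V^*-\mathbb E\sum_tR_t\le\eta mC+m(w-1)+\Phi_1(0)+\mathbb E\sum_te_t.$$

**Proof** Let $z_t=\tilde s(X_t)-q_t$, and let $R_t^*$ be the expected reduced revenue of the optimal policy in period $t$ given $X_t$. The quantities $b_t$, $R_t$ and $q_{t+1}$ are determined by $X_1,\dots,X_t$. We handle the expected movement of $z_t$ first and its fluctuation second.

**Part 1.** We have $q_{t+1}=q_t+\nabla_b\mathbb E_tH_t(Y,b_t)$. The optimality condition in Step 2 is therefore $\bar s_t-q_{t+1}\in\partial\Psi_t^*(b_t)$, which means that

$$\Psi_t(\bar s_t-q_{t+1})=\langle b_t,\bar s_t-q_{t+1}\rangle-\Psi_t^*(b_t).$$

The decisions of the optimal policy remain feasible in state $X_t+O$. We apply (3) to these decisions and average over $O$. We also apply (3) to the smoothed rule. This gives

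$$R_t^*+\langle b_t,\bar s_t-\tilde s(X_t)\rangle\le\bar H_t(\tilde s(X_t),b_t),\qquad R_t+\langle b_t,q_{t+1}-q_t\rangle=\bar H_t(q_t,b_t)-e_t.$$

By (4) and the mean value theorem, $\bar H_t(\tilde s(X_t),b_t)-\bar H_t(q_t,b_t)\le\max_\beta\langle h_t(b_t,\beta),z_t\rangle$. Combining these relations with (5), we obtain

$$R_t^*-R_t+\Psi_t(\bar s_t-q_{t+1})\le\Phi_t(z_t)+e_t.\tag{7}$$

**Part 2.** We condition on $X_1,\dots,X_t$ and let $v=\tilde s(X_{t+1})-\tilde s(X_t)$. This vector is determined by the request in period $t$ and vanishes outside the blocks of its legs. Each nonzero block has $w$ entries equal to $-1/w$, so $\|v\|^2\le2/w$. Let $v'$ be an independent copy of $v$ and let $\gamma$ be an independent standard Gaussian. For every $z$, convexity gives

$$\begin{aligned}\mathbb E\Phi_{t+1}(z+v-\mathbb Ev)&\le\mathbb E\Phi_{t+1}(z+v-v')\le\tfrac12\mathbb E\Phi_{t+1}(z+2v)+\tfrac12\mathbb E\Phi_{t+1}(z-2v)\\&\le\mathbb E\Phi_{t+1}(z+\sqrt8\,\gamma v)\le\Psi_t(z).\end{aligned}$$

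The third inequality uses $\mathbb E|\sqrt8\gamma|\ge2$. The fourth holds because, given the request, the covariance $8vv^\top$ is dominated by that of $\xi_t$. Taking $z=\bar s_t-q_{t+1}$ yields

$$\mathbb E\{\Phi_{t+1}(z_{t+1})\mid X_1,\dots,X_t\}\le\Psi_t(\bar s_t-q_{t+1}).\tag{8}$$

**Part 3.** Summing (7) and (8) over $t$ gives

$$\mathbb E\sum_t(R_t^*-R_t)\le\Phi_1(z_1)-\mathbb E\langle b^\circ,z_{\tau+1}\rangle+\mathbb E\sum_te_t.$$

The entries of $z_1=\tilde s(c)-s(c)$ are nonnegative and sum to $m(w-1)/2$, so $\Phi_1(z_1)\le\Phi_1(0)+m(w-1)/2$. The entries of $b^\circ$ have the same sum, and those of $z_{\tau+1}$ are at least $-1$. Finally, $\mathbb E\sum_tR_t^*\ge V^*-\eta mC$. □

We can now prove the main result.

**Proposition 6** *Let $\Delta=C\sqrt{\rho\ell}$. For every network, we have*

$$V^*-V^B\le43\,m\min\{\Delta,\sqrt\Delta\}\le43\,mC\,(\rho\ell/C)^{1/3}.$$

**Proof** The second inequality follows from $\min\{\Delta,\sqrt\Delta\}\le\Delta^{2/3}$. For the first, we distinguish two cases.

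**Case 1.** Assume that $\rho\le1$, so that $\rho\le\sqrt{\rho\ell}$. For each sampled path, Lemma 4 gives $\sum_te_t\le4mC\rho/w$. We use Lemmas 3 and 5 together with $\sum_tR_t\le V^B$, and let $\eta$ tend to zero. This gives

$$V^*-V^B\le m(w-1)+42\,m\Delta/w\qquad\text{for all }w=1,\dots,C.$$

If $\sqrt\Delta\le C$, then we take $w=\lceil\sqrt\Delta\rceil$. Otherwise, the result follows from $V^*\le mC$.

**Case 2.** Assume that $\rho>1$. Here $\min\{\Delta,\sqrt\Delta\}\ge\sqrt{C\log2}$, and the argument of Talluri and van Ryzin (1998) suffices. Let $\mu\ge0$ minimize

$$L(\mu)=\sum_ic_i\mu_i+\sum_{t,j}p_{jt}\,\psi_j\Big(\sum_{i\in A_j}\mu_i\Big).$$

This function bounds the expected reduced revenue of every policy. Call a request eligible if $F_{jt}\ge\sum_{i\in A_j}\mu_i$, and let $N_i$ count the eligible requests that use leg $i$. The optimality conditions give $\mathbb EN_i\le c_i$, with equality when $\mu_i>0$. Hence the eligible requests have total expected reduced fare $L(\mu)$.

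If we accept eligible requests whenever seats are available, then we turn away at most $\sum_i[N_i-c_i]^+$ of them. Since $\mathrm{Var}(N_i)\le C$, this policy earns at least $V^*-\eta mC-m\sqrt C$. It is a mixture of bid price policies, so letting $\eta$ tend to zero gives $V^*-V^B\le m\sqrt C$. □

## 6 Computing the Bid Prices

In this section, we take $w=1$. We first characterize good bid prices through single-leg dynamic programs and then show how to find them.

### 6.1 A Decomposition by Flight Legs

Let $g_j(a)=f_ja-|A_j|\eta a^2/2$, which is the expected reduced revenue from accepting a request for $j$ when $U_t\le\eta a$. We have $\psi_j(\alpha)=\max_{a\in[0,1]}\{g_j(a)-\alpha a\}$, and the unique maximizer is $\theta_j(\alpha)$.

In the *decoupled problem*, we choose acceptance probabilities $a_{jt}(y)$. They depend only on the capacities $y$ of the legs in $A_j$, and they vanish if one of these is zero. Starting from $q_1=s(c)$, in each period we draw independent capacities $Y_{it}$ with tail probabilities $q_t$. A request for $j$ is accepted with probability $a_{jt}(Y_t)$ and earns $g_j(a_{jt}(Y_t))$. The tail probabilities of the resulting capacities form $q_{t+1}$.

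Let $W$ be the largest total expected reward. The decoupled version of Algorithm 1 produces feasible solutions of this problem and has $e_t=0$. By Lemmas 3 and 5,

$$W\ge V^*-mC\,(\eta+8\sqrt{\rho\ell}+30\rho).\tag{9}$$

**Lemma 7** *The decoupled problem has an optimal solution of the form $a_{jt}(y)=\theta_j(\sum_{i\in A_j}b_{it}(y_i))$, where $b_t\in\mathcal B$, $b_\tau=0$ and*

$$b_{t-1}=b_t+h_t^0(b_t)+\sum_k\mathbb E\,h_t^k\big(b_t,\ b_{kt}(Y_{kt})\big).\tag{10}$$

**Proof** The rewards and dynamics are polynomials in the states and controls, so an optimal solution exists. Let $b_t$ be the gradient in $q_{t+1}$ of the total reward after period $t$, with the controls held fixed. We move backwards from $b_\tau=0$. Suppose that $b_t\in\mathcal B$ and the later controls have the stated form.

If $y$ has a zero entry, then both sides of the claimed formula vanish. Otherwise, the derivative of the objective in $a_{jt}(y)$ is

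$$p_{jt}\ \mathbb P\{Y_{it}=y_i\text{ for }i\in A_j\}\ \Big[g_j'(a_{jt}(y))-\sum_{i\in A_j}b_{it}(y_i)\Big].$$

If the factor before the bracket is positive, then optimality gives the formula. If it is zero, then we reset $a_{jt}(y)$ according to the formula, which changes neither the trajectory, the reward nor $b_t,\dots,b_\tau$. As a function of $q_t$, the reward in period $t$ plus $\langle b_t,q_{t+1}\rangle$ now equals $\bar H_t(q_t,b_t)+\langle b_t,q_t\rangle$. The chain rule and (4) give (10), and Lemma 1(a) gives $b_{t-1}\in\mathcal B$. □

In (10), each leg solves its own dynamic program after deducting the *random* bid price of the other leg from each connecting fare. The Lagrangian relaxation instead assigns each leg a deterministic share of the fare.

### 6.2 An Approximation Scheme

The decoupled problem is not convex, but the sum in (10) can be estimated from the bid price paths of a few legs, and these paths can be enumerated. Fix an integer $n$. A *profile* is a sequence $(\alpha_1,\dots,\alpha_\tau)$ in $\{0,1/n,\dots,1\}$ that changes value at most $(C+1)(n+1)$ times. Let $\Pi$ be the Euclidean projection on $\mathcal B$, which acts separately on each leg.

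**Algorithm 2**

**Step 1.** For every list of $n$ legs $k_1,\dots,k_n$ and $n$ profiles $\alpha^1,\dots,\alpha^n$, set $\hat b_\tau=0$ and compute

$$\hat b_{t-1}=\Pi\Big[\hat b_t+h_t^0(\hat b_t)+\frac mn\sum_{r=1}^nh_t^{k_r}(\hat b_t,\alpha^r_t)\Big].\tag{11}$$

**Step 2.** Estimate the expected revenue of each resulting smoothed policy by simulation, and return the policy with the largest estimate.

**Proposition 8** *Fix $\epsilon\in(0,1)$ and $\kappa>0$. For every network with $\rho\le\kappa C/m$, a policy with expected revenue at least $V^*-\epsilon mC$ can be found, with probability at least $0.99$, in a polynomial number of arithmetic operations.*

**Proof** The first part reduces the problem to bounded $C$ and large $m$. The second shows that some list gives accurate tables, and the third shows that accurate tables earn almost $W$.

**Part 1.** Let $\eta=\epsilon/4$. If $C\ge4/\epsilon^2$, then we use the policy from Case 2 of Proposition 6, which requires solving a convex quadratic program. We may therefore assume that $C$ and $m\rho$ are bounded. Below, $K$ denotes constants that depend only on $\epsilon$ and $\kappa$. If $m$ is smaller than a constant $m_0$, then the state space has bounded size and we solve the dynamic program exactly. Otherwise, we use Algorithm 2. For constant $n$, the number of lists is polynomial in $m$ and $\tau$.

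**Part 2.** Let $b_t$, $q_t$ and $Y_t$ come from Lemma 7. For each $r$, independently draw a uniform leg $k_r$ and a uniform $v_r\in(0,1)$. Let $y^r_t$ be the number of $x$ with $q_{k_rt}(x)\ge v_r$. Given $k_r$, this variable has the distribution of $Y_{k_rt}$. It is at most $C$ and nonincreasing in $t$. By (10), $b_{kt}(x)$ is also nonincreasing in $t$. Hence $t\mapsto b_{k_rt}(y^r_t)$ is monotone on each of at most $C+1$ intervals, and rounding it down gives a profile $\alpha^r$.

The vectors $m\,h^{k_r}_{it}(b_t,b_{k_rt}(y^r_t))$ are independent over $r$ and have norm at most $m\rho_t$. Their mean is block $i$ of the sum in (10). By Lemma 1(b), rounding changes each of them by at most $m\rho_t/\sqrt n$. Let $\delta_{it}$ be the distance between this mean and the average of the rounded vectors. Then $\mathbb E\delta_{it}\le2m\rho_t/\sqrt n$. Comparing (10) with (11) and using Lemma 1(c), we obtain

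$$\|\hat b_{i,t-1}-b_{i,t-1}\|\le(1+2m\rho_t)\,\|\hat b_{it}-b_{it}\|+\delta_{it}.$$

Thus $\gamma_i=\max_t\|\hat b_{it}-b_{it}\|$ is at most $e^{2m\rho}\sum_t\delta_{it}$. Consequently, some list satisfies $\sum_i\gamma_i\le Km/\sqrt n$. We fix this list.

**Part 3.** Let $\hat Y_t$ be the state of the actual network under the smoothed policy with tables $\hat b_t$. Let $D_{it}$ be the $\ell_1$ distance between the distributions of $\hat Y_{it}$ and $Y_{it}$. For a request with legs $i$ and $k$, consider the probabilities that these legs have capacities $(y_i,y_k)$ and the request is accepted. By Lemma 4 applied to indicator functions, and since $\theta_j$ is Lipschitz, these probabilities differ between the two systems in $\ell_1$ by at most

$$E_{ikt}=(C+1)^2\Gamma_{ikt}+D_{it}+D_{kt}+(\gamma_i+\gamma_k)/\eta.$$

The nonstop requests alone move the distribution of a leg by a stochastic matrix, which does not increase $\ell_1$ distances. Therefore,

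$$D_{i,t+1}\le D_{it}+2P_{it}\gamma_i/\eta+2\sum_kP_{ikt}E_{ikt}.$$

Let $S_t=\sum_i\max_{t'\le t}D_{it'}$. We have

$$\sum_{i,k}P_{ikt}E_{ikt}\le m\rho_t\Big[8C(C+1)^2+2S_t+2\sum_i\gamma_i/\eta\Big].$$

Since $S_1=0$ and both $\sum_tm\rho_t$ and $\sum_tP_{it}$ are bounded, Gronwall's inequality gives $S_t\le K(1+m/\sqrt n)$ for all $t$. Using $f_ja\ge g_j(a)$, the expected revenue of the policy is at least

$$W-\sum_t\Big[\sum_iP_{it}(D_{it}+\gamma_i/\eta)+\sum_{i,k}P_{ikt}E_{ikt}\Big]\ge W-K(1+m/\sqrt n).$$

By (9) and $\rho\le K/m$, we can choose $n$ and $m_0$ so that this is at least $V^*-\epsilon mC/2$. Revenues lie in $[0,mC]$. By Hoeffding's inequality, logarithmically many simulations per list make all estimates accurate to within $\epsilon mC/4$ with probability at least $0.99$. □

When $V^*$ is at least a fixed fraction of $mC$, Propositions 6 and 8 give multiplicative guarantees.

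## 7 Limits of Decomposition

All examples in this section are *hub networks*, meaning that every connection joins an inbound leg to an outbound leg. Every leg has one seat.

### 7.1 Tightness of the Rate

A policy is *local* if its decision depends only on the period, the itinerary and the remaining capacities of the legs in that itinerary. Bid price policies are local. The next proposition, proved in Appendix A, shows that Proposition 6 is sharp up to the factor $\sqrt\ell$ for bounded $C$.

**Proposition 9** *There are a constant $\gamma>0$ and hub networks with $C=2$ and arbitrarily small $\rho$ on which every local policy earns at most $V^*-\gamma m\sqrt\rho$.*

### 7.2 The Lagrangian Relaxation

The bound of Topaloglu (2006) is the minimum over the multipliers $\lambda$ of

$$V^\lambda=\sum_{t,j}p_{jt}\Big[f_j-\sum_{i\in A_j}\lambda_{ijt}\Big]^++\sum_i\vartheta_i^\lambda,$$

where $\vartheta_i^\lambda$ is the optimal revenue of leg $i$ alone under the fares $\lambda_{ijt}$.

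Take $N$ inbound legs, $N$ outbound legs and $N$ periods. Each period brings a request with fare 1 for a uniformly chosen connection, so $C=1$ and $\rho=1/N$. If $n$ seats remain on each side, then a sale occurs with probability at most $n^2/N^2$. Hence the expectation of $1/(n+1)$ grows by at most $1/N^2$ per period and ends at most at $2/N$. Jensen's inequality gives $V^*\le N/2+1$.

On the other hand, a leg that takes its first request is still unsold in period $t$ with probability $a_t=(1-1/N)^{t-1}$. We use this policy in each $\vartheta_i^\lambda$, together with $[x]^+\ge a_tx$. This gives $V^\lambda\ge\sum_ta_t\ge(1-1/e)N$ for all $\lambda$. The bound therefore exceeds $V^*$ by more than 26% for large $N$.

Now let every leg first receive a sure nonstop request with fare $0.3$. The same lower bound on $V^\lambda$ holds, and it is attained by splitting each fare equally among its legs. Under these optimal multipliers, each seat is valued at $(1-1/e)/2>0.3$ or more while the nonstop requests arrive. The resulting policy rejects all of them and earns at most $N/2+1$, whereas accepting them earns $0.6N$.

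### 7.3 Hardness

Proposition 6 gives a vanishing loss whenever $\rho/C$ tends to zero, while Proposition 8 needs $\rho/C=O(1/m)$. The next proposition, proved in Appendix B, shows that the second condition cannot be relaxed by any power of $m$.

**Proposition 10** *There are constants $\epsilon_0>0$ and $C$ such that, for every $\alpha>0$, it is NP-hard to compute $V^*$ to within $\epsilon_0m$ on hub networks with $\rho\le m^{\alpha-1}$.*

For $\alpha<1$, near-optimal bid prices exist on these networks. Since they could be evaluated by simulation, they cannot be found in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 8 Conclusions

We showed that capacity-dependent bid prices are nearly optimal when each connection is small relative to a leg, whatever the capacities, and that near-optimal policies can be computed in polynomial time when connecting demand is evenly spread. The results are asymptotic. The constant in Proposition 6 is too large to be informative on small test networks, and the running time of Algorithm 2 is a polynomial of high degree. We do not know the sharp dependence on $C$. Itineraries with three or more legs also remain open, since Lemmas 3 and 4 both use the fact that a connection has only one other leg.

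## A Appendix: Proof of Proposition 9

Let $N$ be a multiple of 12, and take $N$ inbound and $N$ outbound legs. Requests arrive in three phases.

1. Each inbound leg in turn receives, with probability $1/2$, a nonstop request with fare 1.
2. Each leg in turn receives a sure nonstop request with a fare $f$ chosen below.
3. Each of $N/12$ periods brings a request with fare 1 for a uniformly chosen connection.

We have $m=2N$ and $\rho=1/(12N)$, and we can take $C=2$. Let $M(n,k)$ be the optimal expected revenue in the third phase with $n$ inbound and $k$ outbound seats. We claim that

$$M(n,k)\le\frac{nk}{12N},\qquad\frac k{16N}\le M(n+1,k)-M(n,k)\le1.\tag{12}$$

The first inequality counts the requests between initially available legs. The last holds because removing a seat cancels at most one sale.

For the middle inequality, we imitate the optimal policy for $(n,k)$. In addition, we accept a request that joins the extra leg to one of the $k$ outbound legs if neither leg has been requested earlier in this phase. This happens with probability at least $\frac k{12N}\cdot\frac56$. It costs at most one later sale, and only if the outbound leg is requested again, which has conditional probability at most $1/12$. Since $\frac1{12}\cdot\frac56\cdot\frac{11}{12}\ge\frac1{16}$, the claim follows.

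Let $B_n$ be binomial with parameters $n$ and $1/2$. We choose

$$f=\max_{0\le n,k\le N,\ (n,k)\ne(0,0)}\frac{\mathbb EM(B_n,k)}{n/2+k},$$

and let $(n^*,k^*)$ attain the maximum. By (12), the choice $(N,N)$ gives $f\ge1/48$. With $x=n^*/(2N)\le1/2$ and $y=k^*/N\le1$, we also have $f\le xy/(12(x+y))\le1/36$. Hence $1/x+1/y\le4$, which implies that $k^*\ge N/2$ and $n^*\ge2N/3$.

Accepting every feasible nonstop request earns $R_0=N/2+3fN/2$. Consider a local policy, which we may take to be deterministic. Suppose that it rejects the second-phase request, when the seat is available, on $n$ inbound and $k$ outbound legs. Replacing its third phase by optimal play does not lower its revenue. By (12), neither does accepting all requests in the first phase. Its revenue is therefore at most $R_0+\mathbb EM(B_n,k)-f(n/2+k)\le R_0$.

Now let $G(n)=M(n,k^*)-f(n+k^*)$. This function has increments of at least $1/32-1/36=1/288$. A central controller accepts all requests in the first phase and observes the number $B$ of unsold seats on $n^*$ designated inbound legs. If $G(B)>0$, then it keeps these seats and $k^*$ outbound seats for the third phase and sells the others. Otherwise, it sells all seats in the second phase. It earns $R_0+\mathbb E[G(B)]^+$. Since $\mathbb EG(B)=0$, an independent copy $B'$ gives

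$$\mathbb E[G(B)]^+=\tfrac12\mathbb E|G(B)|\ge\tfrac14\mathbb E|G(B)-G(B')|\ge\tfrac1{1152}\mathbb E|B-B'|.$$

The right side is at least a constant times $\sqrt N$, and $m\sqrt\rho=\sqrt{N/3}$. □

## B Appendix: Proof of Proposition 10

Consider $n$ triples, with each element belonging to between one and three of them, and let $M$ be the largest number of disjoint triples. Computing $M$ is MAX SNP-hard (Kann 1991), and $M\ge n/7$. By Arora, Lund, Motwani, Sudan and Szegedy (1998), there is therefore an $\epsilon_1\in(0,1)$ for which computing $M$ to within $\epsilon_1n$ is NP-hard. Let $\epsilon<\epsilon_1/42$ be the reciprocal of an integer, and let $N$ be a multiple of $1/\epsilon$.

The network consists of groups of $N$ legs. There is an inbound group $I_e$ for each element $e$, an inbound group $I_S$ for each triple $S$, and an outbound group $O_{Se}$ for each pair with $e\in S$. Hence $N\le m\le7nN$. Requests arrive in three phases.

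1. For each pair with $e\in S$, each of $N/\epsilon^3$ periods brings a uniformly chosen connection between $I_e$ and $O_{Se}$, with fare $\epsilon/2$.
2. Each leg of each group $I_S$ receives a sure nonstop request with fare $2\epsilon$.
3. For each pair with $e\in S$, each of $\epsilon N$ periods brings a uniformly chosen connection between $I_S$ and $O_{Se}$, with fare 1.

We can take $C=4/\epsilon^3$, and we have $m\rho=O(n^2)$. Choosing $N$ to be a sufficiently large polynomial in $n$ ensures that $\rho\le m^{\alpha-1}$.

Under any policy, let $y_{Se}$ be the fraction of $O_{Se}$ sold in the first phase, let $y_S=\sum_{e\in S}y_{Se}$, and let $a_S$ be the fraction of $I_S$ kept in the second phase. Given these fractions, the expected revenue is at most

$$\epsilon N\sum_S\Big[\frac{y_S}2+2(1-a_S)+a_S(3-y_S)\Big]\le\epsilon N\sum_S\Big[3+\frac{[y_S-2]^+}2\Big].$$

The right side is convex in $y$, and we have $y\ge0$ and $\sum_{S\ni e}y_{Se}\le1$. It is thus largest when each element is assigned entirely to at most one triple. Therefore, $V^*\le\epsilon N(3n+M/2)$.

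Conversely, fix $M$ disjoint triples. For these triples, we accept all feasible requests in the first two phases. While more than a fraction $\epsilon$ of $O_{Se}$ is unsold, each of its first-phase periods yields a sale with probability at least $\epsilon^2$. The expected number of such periods is at most $N/\epsilon^2$. By Markov's inequality, the expected unsold fraction at the end of the phase is at most $2\epsilon$. For the other triples, we accept only in the third phase, where each request finds both seats unsold with probability at least $1-4\epsilon$. Hence $V^*\ge(1-4\epsilon)\,\epsilon N(3n+M/2)$.

It follows that $2V^*/(\epsilon N)-6n$ is within $28\epsilon n$ of $M$. An estimate of $V^*$ to within $\epsilon^2m$ then determines $M$ to within $42\epsilon n$, so we can take $\epsilon_0=\epsilon^2$. □
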